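\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dx}{\mathcal{D}_x}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}

\title{Trading Length for Margin in Lists of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners that alternate fitting and pruning, such as the self-training algorithm of Hadjadj et al., return a list of centered halfspaces whose first confident member makes the prediction. We ask whether such a list can supply a margin that the target halfspace lacks. For integer features bounded by the dimension $d$, it can, and the price is quasi-polynomial. Under every distribution, every halfspace is approximated to error $\epsilon$ by a list whose length and inverse margin are $(d/\epsilon)^{O(\log d)}$. Conversely, for some halfspace and distribution, every list of length $d^{o(\log d/\log\log d)}$ has error at least $1/2-o(1)$, even if its margin may be as small as $2^{-d^c}$ for a constant $c>0$. Exact representation costs much more: for an explicit halfspace on the Boolean cube, length divided by margin must be $2^{\Omega(d^{1/15})}$. All bounds are unconditional.
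\end{abstract}

\section{Introduction}

Several algorithms for learning halfspaces from noisy labels do not return a halfspace. They fit one, keep its predictions far from its boundary, prune the examples there, and start again \cite{BFKV,DGT}. Hadjadj, Amini, Louhichi and Deschamps \cite{HALD} carried this scheme over to self-training under Massart noise, building on analyses that assume a large margin. Their output is a list of centered halfspaces, each with a threshold on its unsigned margin.

Such a list may have a large margin even when its target does not. The sign of the first nonzero coordinate of $x\in\{-1,0,1\}^d$ is a halfspace whose weights must grow exponentially. It is also the list that inspects the coordinates in turn with threshold $1/2$. Can every halfspace be replaced in this way by a short list with a large margin?

Three lines of work come close to this question. The first concerns weights. A halfspace on the cube may need integer weights $2^{\Omega(d\log d)}$ \cite{Has}, yet it is always a majority vote of polynomially many halfspaces of polynomial weight \cite{GHR}. So for votes the answer is yes. The second concerns decision lists of threshold tests. Lower bounds are known for functions without large monochromatic rectangles \cite{TV,CMMS} and, for small weights, for functions of large unbounded-error communication complexity \cite{UT}. Halfspaces have neither property. Hierarchies in the number of label alternations are proved in \cite{PP}, and \cite{CMMS} ask whether large weights add any power to these lists. The third line evaluates a halfspace by a randomized protocol, through hashing and binary search \cite{Nis,Vio}. Our upper bound adapts that protocol.

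We make three contributions. $(a)$ Quasi-polynomial length and inverse margin suffice to approximate any halfspace under any distribution on a polynomial grid. $(b)$ This length is necessary, up to a factor $\log\log d$ in the exponent, merely to beat random guessing by a constant. This is our main result. $(c)$ Exact representation has exponential cost, already on the cube. In particular, a single halfspace suffices to answer the question of \cite{CMMS}.

Section~\ref{s2} fixes the model. Sections~\ref{s3}, \ref{s4} and \ref{s5} prove $(a)$, $(b)$ and $(c)$; they are independent and each has its own auxiliary notation. Section~\ref{s6} lists what remains open.

\section{Framework and Notations}\label{s2}

Examples lie in a set $\X\subseteq\{-d,\dots,d\}^d\setminus\{0\}$, with $d\ge2$, and follow a marginal $\Dx$. The target is a centered halfspace $f(x)=\sign\ip wx$ whose boundary avoids $\X$. Some discreteness is needed, since no classifier separates arbitrarily close points with a margin. We write $e_1,e_2,\dots$ for the standard basis.

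\begin{definition}
A \emph{list} is a sequence $L_m=[(w^{(1)},\gamma^{(1)}),\dots,(w^{(m)},\gamma^{(m)})]$ with $\|w^{(i)}\|_2\le1$ and $\gamma^{(i)}\ge0$. As in \cite{HALD}, it predicts $\sign\ip{w^{(i)}}x$ for the first $i$ with $|\ip{w^{(i)}}x|\ge\gamma^{(i)}$, and $\sign\ip{w^{(1)}}x$ by default. It has \emph{margin} $\rho\in(0,1]$ at $x$ if
\[
\bigl|\,|\ip{w^{(i)}}x|-\gamma^{(i)}\bigr|\ge\rho
\]
for every pair inspected, and also $|\ip{w^{(1)}}x|\ge\rho$ if the default is used.
\end{definition}

For $m=1$ and $\gamma^{(1)}=0$ this is the usual margin. In general it is the node-by-node margin used for perceptron decision trees \cite{BCSW}.

\subsection{Learning objective}

Suppose that the label of $x$ is flipped with probability $\eta(x)\le\eta<1/2$. The optimal error is $\eta^*=\E[\eta(x)]$, and
\[
(1-2\eta)\,\Prob[L_m(x)\ne f(x)]\le\Prob[L_m(x)\ne y]-\eta^*\le\Prob[L_m(x)\ne f(x)].
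\]
We therefore study the disagreement with $f$. Our lower bounds then limit the excess error of every learner that outputs a list, whatever labeled data, unlabeled data and time it has.

\subsection{Reduction to integer tests}

An \emph{integer list} is a sequence of labeled tests $\ip{a_i}x>\theta_i$, with $a_i\in\Z^d$ and $\theta_i\in\Z+\frac12$. Its last test is the trivial one, $0>-\frac12$. The \emph{index} of a real point is the first test it passes, and the output is the label of that test. The \emph{weight} is $\max_i\|a_i\|_\infty$. The points of index $i$ form a convex set, and so do the points of index greater than $i$.

\begin{claim}\label{round}
For every $L_m$ and $\rho$, some integer list of length $2m+2$ and weight at most $2d^2/\rho$ agrees with $L_m$ at every $x\in\X$ where $L_m$ has margin $\rho$.
\end{claim}

\begin{proof}
Put $K=d^2/\rho$ and round $Kw^{(i)}$ to a nearest integer vector $a_i$. Then $|\ip{a_i}x-K\ip{w^{(i)}}x|\le d^2/2<K\rho$. Replace pair $i$ by the two tests $\ip{\pm a_i}x>K\gamma^{(i)}$, labeled $\pm1$. End with $\ip{a_1}x>0$, labeled $+1$, and the trivial test, labeled $-1$. Each threshold can be moved to a half-integer without affecting integer points.
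\end{proof}

\section{Building a List with a Large Margin}\label{s3}

\begin{theorem}\label{upper}
For every target $f$, marginal $\Dx$ and $\epsilon\in(0,1)$, there is a list $L_m$ with margin $\rho$ on all of $\X$ such that
\[
\Prob[L_m(x)\ne f(x)]\le\epsilon\qquad\text{and}\qquad m/\rho\le(d/\epsilon)^{O(\log d)}.
\]
\end{theorem}

The proof builds a shallow tree and flattens it. Call $x$ \emph{positive} if its first nonzero coordinate is positive.

\begin{lemma}\label{flat}
Let $H\ge d$ be an integer and $R=2H+1$. Consider a decision tree of depth $t$ whose nodes ask for the values of integer linear forms bounded by $H$ in absolute value on the grid. Some list of length at most $d^2R^t$ has margin $R^{-t-1}$ at every nonzero grid point and agrees with the tree at every positive one.
\end{lemma}

\begin{proof}
Complete the tree so that every sequence of integer answers $c_1,\dots,c_t\in[-H,H]$ determines forms $a_1,\dots,a_t$ and a label $\sigma$. For $i=1,\dots,d$, put $a_0=e_i$ and run through all $(c_0,\dots,c_t)$ with $1\le c_0\le d$, in decreasing lexicographic order. Each time, append the pair $2R^{-t-1}(\sigma v,\theta)$, where
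\[
v=\sum_{j=0}^tR^{t-j}a_j,\qquad\theta=\sum_{j=0}^tR^{t-j}c_j-\tfrac12 .
\]
We have $\|v\|_2\le R^{t+1}/2$ and $\theta\in\Z+\frac12$, so the pair is admissible and has the stated margin.

If $x_i=0$, then $|\ip vx|<R^t/2\le\theta$, so no pair of round $i$ is triggered. If $x_i>0$, then $\ip vx>0$, and the pair is triggered exactly when
\[
\sum_{j=0}^tR^{t-j}(\ip{a_j}x-c_j)\ge0 .
\]
This holds for the true answers of $x$. It fails for each earlier sequence: the first wrong answer $c_j$ is too large and contributes at most $-R^{t-j}$, while the later terms contribute at most $R^{t-j}-1$. So a positive $x$ receives the label of its leaf, and $-x$ stops at the same pair with the opposite label.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Apply Cramer's rule to the feasible system $f(x)\ip wx\ge1$, $x\in\X$, and scale. This gives $w\in\Z^d$ with $f(x)\ip wx>d^2$ on $\X$ and $\|w\|_\infty<2^S$, for an integer $S=O(d\log d)$. Let $w_{[s]}$ be $w/2^s$ rounded toward zero, and let $P_s=\ip{w_{[s]}}x$. For $x\in\pm\X$,
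\[
|P_s-2^{-s}\ip wx|\le d^2,\qquad|P_s-2P_{s+1}|\le d^2 .
\]
Call $s$ \emph{small} if $|P_s|\le d^2$. Then $S$ is small and $0$ is not. Binary search finds, in $\lceil\log_2S\rceil$ steps, an $s$ that is not small while $s+1$ is. For this $s$, we have $|P_s|\le3d^2$ and $\sign P_s=f(x)$.

Following \cite{Nis}, run the search and read the final sign using only the residues of the $P_s$ in $(-p/2,p/2)$, for a prime $p>6d^2$. The outcome is correct unless $p$ divides a nonzero number $P_s-j$ with $|j|\le d^2$. For each $x$ this excludes at most $J=d^{O(1)}$ primes. Replace each example by whichever of $\pm x$ is positive. By averaging, one of the first $\lceil J/\epsilon\rceil$ primes above $6d^2$ then errs with probability at most $\epsilon$. It has size $(d/\epsilon)^{O(1)}$.

The residue of $P_s$ is determined by $\ip{w_{[s]}\bmod p}x$, which is bounded by $H=pd^2$. Apply Lemma~\ref{flat} with $t=\lceil\log_2S\rceil+1$. Both the list and $f$ are odd functions, so the error is at most $\epsilon$ under $\Dx$.
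\end{proof}

\section{Hard Distributions and Length Lower Bounds}\label{s4}

\begin{theorem}\label{lower}
There is $c>0$ such that, for all large $d$, some marginal $\Dx$ and target $f$ have the following property. Every list of length $m\le d^{\,c\log d/\log\log d}$ satisfies
\[
\Prob\bigl[L_m(x)=f(x)\text{ with margin }2^{-d^c}\bigr]\le\frac12+O\Bigl(\frac1{\log^2d}\Bigr).
\]
\end{theorem}

An example will be a widely spread point $T$ of the target's boundary, pushed off the boundary at a random scale and then rounded. The rough place where the example leaves the list depends only on $T$, which is independent of the scale. We show that fixing this place leaves a similar problem, with polynomially fewer tests and only polylogarithmically fewer scales. This is a geometric form of round elimination \cite{MNSW}.

\subsection{The instances}

Let $n=\lfloor d^{1/9}\rfloor$ be large, and put
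\[
\lambda=\lceil\log_2n\rceil,\quad k=\lambda^3,\quad h=2k+6,\quad G=\lambda^6,\quad r=\Bigl\lfloor\frac{\log n}{2\log G}\Bigr\rfloor,\quad b=5n^2 .
\]
For $0\le j\le r$ let $D_j=3G^j\lfloor\sqrt n/3\rfloor$. Then $\sqrt n/2\le D_j\le n$, $h^r\le\sqrt n$ and $n^{r(r+2)}\le2^k$.

Let $w\in\R^D$ satisfy $|w_l/n^l-1|\le\frac12$ for all $l$. Put $H=w^\perp$, and let $\bar v=v-\ip wv e_D/w_D$ be the projection of $v$ onto $H$ along $e_D$. Note that $\|\bar e_l\|_1\le2$. Define
\[
F=\Bigl\{\xi\in\R^D:\ 0\le\sum_{l\ge i}w_l\xi_l<w_i\ \text{ for all }i\Bigr\}.
\]
Choosing coordinates from last to first shows that each $X\in\R^D$ has a unique $[X]\in\Z^D$ with $X-[X]\in F$. Every $\xi\in F$ satisfies
\begin{equation}\label{dom}
\|\xi\|_\infty\le3n,\qquad0\le\ip w\xi<2n .
\end{equation}
For a probability measure $\nu$ on $H$, let $\TV_\nu(v)$ be the total variation distance between $\nu$ and its translate by $v$. It is even and subadditive in $v$. Let $\zeta_D$ be the law of $\pm n^s$, with a fair sign and $s$ uniform in $[D/3,2D/3]$.

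\begin{definition}
An \emph{instance of level $j$} has dimension $D=D_j$ and consists of $w$, a probability measure $\nu$ on $H$, an offset $\xi\in F$ and an integer list, such that:
\begin{enumerate}
\item[(I1)] $|w_l/n^l-1|\le3(r-j)/n$ for all $l$.
\item[(I2)] $\nu$ is a Gaussian measure $\Ga$ on $H$ conditioned on a convex set $\Omega$ with $\Ga(\Omega)\ge n^{-(r+2)(r-j)}$. The density of $\Ga$ is proportional to $e^{-q(t-t_0)^2/2}$, for a Euclidean norm $q$ with $q(v)\le h^{r-j}n^{-8}\|v\|_1$.
\item[(I3)] $\sum_{l<D}\TV_\nu(b\bar e_l)\le n^{-2}$.
\item[(I4)] The list has length at most $n^j$ and weight at most $h^{r-j}2^{\sqrt n}$.
\end{enumerate}
Draw $T\sim\nu$ and $z\sim\zeta_D$ independently, and put $X=T+ze_D/w_D$. The instance \emph{succeeds} if its list outputs $\sign\ip wX=\sign z$ on the input $[X+\xi]$.
\end{definition}

We need two facts about convex sets. The first is that $T$ is seldom near the boundary of one.

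\begin{claim}\label{shell}
If $P\subseteq H$ is convex, then $T+\sum_{l<D}[-b,b]\bar e_l$ meets both $P$ and its complement with probability at most $4n^{-2}$.
\end{claim}

\begin{proof}
For convex $Q\subseteq H$ and $v\in H$, put $Q^-=Q+(-\infty,0]v$. Convexity gives
\[
(Q+[0,1]v)\setminus Q\subseteq(Q^-+v)\setminus Q^-,\qquad Q\setminus(Q-v)\subseteq Q^-\setminus(Q^--v).
\]
Since $Q^--v\subseteq Q^-\subseteq Q^-+v$, both sets have measure at most $\TV_\nu(v)$. Thus enlarging $Q$ to $Q+[0,1]v$, or shrinking it to $Q\cap(Q-v)$, preserves convexity and changes its measure by at most $\TV_\nu(v)$. Enlarge $P$ successively along all $v=\pm b\bar e_l$, and separately shrink it along the same vectors. The event in question puts $T$ in the first resulting set and outside the second. Now use (I3).
\end{proof}

The second is that a convex set of moderate measure obstructs few scales.

\begin{lemma}\label{free}
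Let $C\subseteq H$ be convex with $\Ga(C)\ge2^{-k}$, and let $\nu_C$ be $\Ga$ conditioned on $C$. For all but at most $h$ positions $l<D$, there is $u_l\in\{-1,0,1\}^D$ with at most $h$ nonzero entries, the last being $+1$ at position $l$, such that
\[
\TV_{\nu_C}(s\bar u_l)\le2h^2n^{-7}|s|\qquad\text{for all }s\in\R .
\]
We call these positions \emph{free}.
\end{lemma}

\begin{proof}
It suffices to find a free position in any set $S$ of $h$ positions. Put $s_0=n^7/(2h)$. For $A\subseteq S$ let $v_A=s_0\sum_{l\in A}\bar e_l$, so that $q(v_A)\le1$, and let $g_A$ be the density of $\nu_C$ translated by $v_A$. Then $g_A$ is at most $2^ke^{Z_A}$ times the density of $\Ga$, where $Z_A$ is, under $\Ga$, a centered Gaussian of variance at most $1$. Hence
\[
\int\max_Ag_A\le2^k\Bigl(\sum_A\E e^{2Z_A}\Bigr)^{1/2}\le e\,2^{k+h/2}\le2^{h-1}.
\]
Pointwise, $\sum_Ag_A\le\max_Ag_A+\sum\min(g_A,g_{A'})$, the last sum being over unordered pairs of distinct sets. So some pair has $\int\min(g_A,g_{A'})\ge2^{-h}$. Let $u$ be the difference of the indicator vectors of $A$ and $A'$, signed so that its last nonzero entry is $+1$.

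Pr\'ekopa's theorem \cite{Pre} says that integrating variables out of a log-concave function leaves a log-concave function. Therefore
\[
s\longmapsto1-\TV_{\nu_C}(s\bar u)=\int\min\bigl(g_\emptyset(t),g_\emptyset(t+s\bar u)\bigr)\,dt
\]
is log-concave. It equals $1$ at $0$ and is at least $2^{-h}$ at $\pm s_0$, so it is at least $2^{-h|s|/s_0}$ in between. This gives $\TV_{\nu_C}(s\bar u)\le h|s|/s_0$, a bound that is trivial for $|s|>s_0$.
\end{proof}

\subsection{Eliminating a level}

\begin{lemma}\label{elim}
Let $p_j$ be the supremum of the success probabilities at level $j$. Then $p_j\le p_{j-1}+O(\lambda^{-3})$ for $1\le j\le r$.
\end{lemma}

\begin{proof}
Fix an instance of level $j$ and put $D'=D/G$. Cut its list into at most $n$ blocks of at most $n^{j-1}$ consecutive tests.

\emph{Step 1: a random instance of level $j-1$.} Draw $T\sim\nu$, and let $C$ be the convex set of points of $\Omega$ with the same index as $T$. Independently, draw an integer $a$ uniformly from $[D/3,2D/3)$. Call $(C,a)$ \emph{good} if $\nu(C)\ge n^{-r-1}$ and the positions $a+1,\dots,a+D'$ are free. The first condition fails with probability at most $1/n$. When it holds, $\Ga(C)\ge2^{-k}$, so by Lemma~\ref{free} the second fails with probability at most $3h/G$.

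For good $(C,a)$, let $U$ be the matrix with columns $u_{a+1},\dots,u_{a+D'}$. Then
\begin{equation}\label{smooth}
\TV_{\nu_C}(\overline{Uv})\le2h^2n^{-7}\|v\|_1\qquad(v\in\R^{D'}).
\end{equation}
Put $w'=n^{-a}U^\top w$, and use primes for the objects attached to $w'$. Since $|\ip w{u_l}-w_l|\le3n^{l-1}$, condition (I1) holds at level $j-1$.

The map $U$ embeds $H'$ in $H$. Write $T=T_0+UT'$, with $T'\in H'$ and $T_0$ orthogonal to $UH'$. Let $\nu'$ be the law of $T'$ given $(C,a,T_0)$. It is a Gaussian with norm $v\mapsto q(Uv)$, conditioned on a slice of $C$, and $\|Uv\|_1\le h\|v\|_1$. The slices of conditional Gaussian measure below $\Ga(C)/n$ have total $\nu_C$-measure at most $1/n$. So (I2) fails with probability at most $1/n$.

For $v\in H'$, translation by $Uv$ preserves $T_0$. Hence the mean of $\TV_{\nu'}(v)$ over $T_0$ is $\TV_{\nu_C}(Uv)$. By \eqref{smooth}, the sum in (I3) for $\nu'$ has mean at most $20h^2n^{-4}\le n^{-3}$. So (I3) fails with probability at most $1/n$.

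Draw the offset $\xi'$ uniformly from $F'$, and put $x_0=[T_0-U\xi'+\xi]$. Take the block containing the index of $T$, make its last test trivial, and evaluate it at $x_0+Ux'$. This is an integer list in $x'$ satisfying (I4). The new instance is determined by $(C,a,T_0,\xi')$.

\emph{Step 2: mapping its examples back.} Draw $z'\sim\zeta_{D'}$ independently, and put
\[
X'=T'+z'e_{D'}/w'_{D'},\qquad x'=[X'+\xi']',\qquad\widehat X=T_0+U(x'-\xi').
\]
Given the new instance, $X'$ has the law prescribed for it. Also $[\widehat X+\xi]=x_0+Ux'$, because $Ux'$ is an integer vector.

Since $\xi'$ is uniform modulo $\Z^{D'}$, the remainder $\xi''=X'+\xi'-x'$ is uniform on $F'$ and independent of $(T,z')$, given $(C,a)$. With $v=z'e_{D'}/w'_{D'}-\xi''$ we get
\begin{equation}\label{hat}
\widehat X=T+Uv=T+\overline{Uv}+n^a\bigl(z'-\ip{w'}{\xi''}\bigr)e_D/w_D,\qquad\|v\|_1\le4n^2 .
\end{equation}
By \eqref{dom}, $\sign\ip w{\widehat X}=\sign z'$. When $(C,a)$ is not good, set $\widehat X=T+n^az'e_D/w_D$.

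\emph{Step 3: $\widehat X$ has nearly the law of $X$.} We alter \eqref{hat} three times and bound each change in total variation.
\begin{itemize}
\item Given $(C,a,z',\xi'')$, the point $T$ has law $\nu_C$. By \eqref{smooth}, dropping $\overline{Uv}$ costs at most $1/n$.
\item The density of $z'$ is at most $n^{-D'/3}$ and is monotone on each of the two intervals of its support. Given $(T,a,\xi'')$, dropping $\ip{w'}{\xi''}\in[0,2n)$ therefore costs at most $1/n$.
\item We are left with $T+n^az'e_D/w_D$, where $T,a,z'$ are independent. The exponent $\log_n|n^az'|$ has density exactly $3/D$ on $[D/3+2D'/3,\,2D/3]$. Replacing $n^az'$ by $z\sim\zeta_D$ thus costs at most $2/G$.
\end{itemize}

\emph{Step 4: the two lists nearly always agree.} Let $(C,a)$ be good and $x=[\widehat X+\xi]$. By \eqref{dom} and \eqref{hat},
\[
\|x-T\|_\infty\le b,\qquad\|x-\bar x\|_1=|\ip wx|/w_D\le n^{-D/4}.
\]
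The weight is at most $\sqrt n\,2^{\sqrt n}<n^{D/4}/2$ and the thresholds are half-integers, so $x$ and $\bar x$ have the same index. Moreover $\bar x\in T+\sum_{l<D}[-b,b]\bar e_l$. For each block, apply Claim~\ref{shell} to the points of $H$ whose index lies beyond it. Outside an event of probability $4/n$, the indices of $x$ and $T$ lie in the same block. The old list at $x$ then agrees with the new list at $x'$.

The losses in the four steps add up to $O(h/G+1/n)=O(\lambda^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
A list of length $1$ is constant, so $p_0=1/2$. Lemma~\ref{elim} gives $p_r\le1/2+O(\lambda^{-2})$.

Take $D=D_r$, $w_l=n^l$, $\xi=0$ and $T=\sum_{l<D}t_l\bar e_l$, with independent $t_l\sim\mathcal N(0,n^{16})$. Conditions (I1)--(I3) hold at level $r$. By \eqref{dom}, $x=[X]$ satisfies $\sign\ip wx=\sign z$. Also $\|x\|_\infty\le n^9\le d$, except with probability $e^{-\Omega(n^2)}$. Condition on this event, and pad $x$ and $w$ with zeros to obtain $\Dx$ and $f$. For small $c$ we have $2m+2\le n^r$ and $2d^22^{d^c}\le2^{\sqrt n}$. So Claim~\ref{round} turns $L_m$ into an integer list satisfying (I4), which is correct wherever $L_m$ is correct with the stated margin.
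\end{proof}

\section{Exact Representation on the Boolean Cube}\label{s5}

Under a marginal of full support, a list attains $\eta^*$ only if it equals $f$ everywhere.

\begin{theorem}\label{exact}
For all large $d$, there is an explicit centered halfspace on $\{-1,1\}^d$ such that every list equal to it, with margin $\rho$ at every point, has $m/\rho\ge2^{\Omega(d^{1/15})}$.
\end{theorem}

The halfspace compares a sum of many $n$-bit integers with its mean. We repeatedly restrict the integers so that half of the list becomes irrelevant. Each restriction moves the sum, and we fix a few of the integers to bring it back to the threshold.

Let $\lambda$ be a large integer and $C$ a large integer constant. Put
\[
k=\lambda(\lambda+2),\quad n=C\lambda^{11},\quad N=2^n,\quad\varepsilon=4^{-k},\quad\sigma=\varepsilon/(8n).
\]
For a finite $\Gamma\subset\R$, the \emph{Bohr set} with frequencies $\Gamma$ and radius $\delta\le1$ is
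\[
V=\{u\in\Z:\ |u|\le\delta N,\ \operatorname{dist}(\omega u,\Z)\le\delta\text{ for all }\omega\in\Gamma\}.
\]
Write $V_t$ for the same set with radius $t\delta$, so that $V_t+V_{t'}\subseteq V_{t+t'}$. A \emph{refinement} adds frequencies or lowers the radius. Adapting \cite{Bou}, call $V$ \emph{regular} if $|V_{1+\sigma}|\le(1+\varepsilon)|V|$. Translation by an element of $V_\sigma$ then moves the uniform measure on $V$ by at most $\varepsilon$ in total variation. Call $A\subseteq\Z$ \emph{$\alpha$-thick for $V$} if every probability measure on $V$ gives mass at least $\alpha$ to some translate of $A$. Thickness passes to refinements.

\begin{claim}\label{bohr}
(i) Some $V_t$ with $t\in[\frac12,1]$ is regular. (ii) If $A$ has density at least $\alpha$ in a translate of a regular $V$, then $A$ is $\alpha/2$-thick for $V_\sigma$. (iii) If $\lceil1/\delta\rceil^{|\Gamma|+1}<N$, then $V\ne\{0\}$.
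\end{claim}

\begin{proof}
(i) Otherwise, the values $t=(1+\sigma)^j/2$ for $j\le4n/\varepsilon$ give $|V|\ge(1+\varepsilon)^{4n/\varepsilon}>2N+1$. (ii) Assume that the translate is $V$ itself. For any probability measure $\nu$ on $V_\sigma$, we have $\sum_{a\in V_{1+\sigma}}\nu(A-a)\ge|A\cap V|$. (iii) Apply the pigeonhole principle to the points $(u/N,(\omega u\bmod1)_{\omega\in\Gamma})$, $0\le u<N$.
\end{proof}

The next lemma is a local form of Bogolyubov's lemma. Stronger results of this kind are known \cite{San}; we prove the version we use by a standard density increment.

\begin{lemma}\label{bog}
If $A_1,\dots,A_{2k}$ are $2^{-k}$-thick for $V$, their sumset contains a translate of a refinement of $V$ with $O(k^2)$ new frequencies and radius at least $\sigma^{O(k)}\delta$.
\end{lemma}

\begin{proof}
We translate the sets freely. Write $\mu_X$ for the uniform measure on $X$, and $\hat\mu(\omega)=\sum_u\mu(u)e^{2\pi i\omega u}$.

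Suppose that $A$ has density $\alpha$ in a regular $Y$, and that some $\omega$ has $|\hat\mu_{A\cap Y}(\omega)|>\frac12$ and $|\hat\mu_Y(\omega)|\le\frac14$. Add the frequency $\omega$ to $Y_\sigma$ and use Claim~\ref{bohr}(i) to get a regular $Y'$. The measure $g=\mu_{A\cap Y}*\mu_{Y'}$ is supported on $Y_{1+\sigma}$ and has $|\hat g(\omega)|\ge0.49$, whereas $|\hat\mu_{Y_{1+\sigma}}(\omega)|\le0.26$. So $\|g-\mu_{Y_{1+\sigma}}\|_1\ge0.23$, and $\max g\ge1.115/|Y_{1+\sigma}|\ge1.1/|Y|$. This says that $A$ has density at least $1.1\alpha$ in a translate of $Y'$.

Starting from density $2^{-k}$, this step can occur at most $8k$ times. When it stops, $|\hat\mu_{A\cap Y}(\omega)|>\frac12$ implies $|\hat\mu_Y(\omega)|>\frac14$. Regularity then gives, for all $\omega$,
\begin{equation}\label{spec}
|\hat\mu_{A\cap Y}(\omega)|\le\tfrac12\qquad\text{or}\qquad|1-e^{2\pi i\omega u}|\le8\varepsilon\ \text{ for all }u\in Y_\sigma .
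\end{equation}

Now choose a regular $X=V_t$ with $t\in[\frac14,\frac12]$. Translate $A_1$ to have density at least $2^{-k}$ in $X$, and put $\mu_1=\mu_{A_1\cap X}$. For $1<j<2k$, run the above iteration on $A_j$, starting from the regular set that Claim~\ref{bohr}(i) finds in $X_{\sigma/(2k)}$. This gives a measure $\mu_j$ satisfying \eqref{spec}. Let $U$ have all the frequencies of the resulting sets $Y_\sigma$ and the smallest of their radii.

The measure $\nu=\mu_1*\dots*\mu_{2k-1}$ is supported on $X_{1+\sigma}\subseteq V$. Translate $A_{2k}$ so that $A=A_{2k}\cap X_{1+\sigma}$ has $\nu(-A)\ge2^{-k}$. Then $\Phi=1_A*\nu$ has $\Phi(0)\ge2^{-k}$. For $u\in U$, \eqref{spec} gives $|1-e^{2\pi i\omega u}|\prod_{1<j<2k}|\hat\mu_j(\omega)|\le8\varepsilon$ at every $\omega$. By Fourier inversion, Cauchy--Schwarz and Parseval,
\[
|\Phi(u)-\Phi(0)|\le8\varepsilon\|1_A\|_2\|\mu_1\|_2\le8\varepsilon\,2^{(k+1)/2}<2^{-k}.
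\]
Hence $\Phi(u)>0$, and $U$ lies in the translated sumset.
\end{proof}

Small weights enter through the following lemma. Its proof uses the self-correction idea of linearity testing \cite{BLR}.

\begin{lemma}\label{adjust}
Let $U$ be a Bohr set, $s=50(\lambda+3)$, $W\ge1$ and $Q=U_{\sigma/(64W)}$. For $i\le2^\lambda$ let $\phi_i(y)=\sum_{\tau=1}^{3s}\phi_{i,\tau}(y_\tau)$, where $\phi_{i,\tau}:U\to\Z\cap[-W,W]$. There are integers $\beta_i$ such that, for every $u\in Q$:
\begin{enumerate}
\item[(a)] for each $i$, some $y\in U^{3s}$ with sum $u$ has $\phi_i(y)\ge\beta_i$;
\item[(b)] some $y\in U^{3s}$ with sum $u$ has $\phi_i(y)\le\beta_i$ for all $i$ simultaneously.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta_i=\min_{u\in Q}\max\{\phi_i(y):\sum_\tau y_\tau=u\}$, which gives (a). For (b), fix $u\in Q$ and a regular $X=U_t$ with $t\in[\frac18,\frac14]$. Draw $y$ as $s$ independent triples $(p,q,u_j-p-q)$, with $(p,q)$ uniform on $X^2$, $u_1=u$, and $u_j=0$ for $j>1$.

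Fix $i$ and a triple $j$. Write its contribution to $\phi_i$ as
\[
g(p,q)=g_1(p)+g_2(q)+g_3(u_j-p-q).
\]
Let $M_j$ be the maximum of $g$ on $X^2$. Let $\Delta_j\ge0$ be the least integer with $\Prob[g\ge M_j-\Delta_j]\ge0.9$, and call the pairs of $X^2$ in this event \emph{high}. By minimality, $\Prob[g\le M_j-\Delta_j]\ge0.1$.

For $v\in X_\sigma$, both $(p,q)$ and $(p+v,q-v)$ are high with probability at least $0.8-2\varepsilon$. Fixing a suitable $q$, we obtain an integer $\psi(v)=g_2(q)-g_2(q-v)$ with $|\psi(v)|\le2W$ and
\begin{equation}\label{blr}
\Prob_p\bigl[\,|g_1(p+v)-g_1(p)-\psi(v)|\le\Delta_j\bigr]\ge0.8-2\varepsilon .
\end{equation}
If also $2v\in X_\sigma$, apply \eqref{blr} to $(p,v)$, $(p+v,v)$ and $(p,2v)$. The three failure probabilities sum to at most $0.6+7\varepsilon<1$, so $|\psi(2v)-2\psi(v)|\le3\Delta_j$. Consequently
\[
|\psi(2v)|-3\Delta_j\ge2\bigl(|\psi(v)|-3\Delta_j\bigr).
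\]
For $v\in Q-Q$, all multiples $lv$ with $1\le l\le4W$ lie in $X_\sigma$. If $|\psi(v)|\ge3\Delta_j+1$, repeated doubling would produce a value of $|\psi|$ above $2W$. So $|\psi(v)|\le3\Delta_j$. Some high pair satisfies the event in \eqref{blr}. Replacing its $p$ by $p+v$, with the other two entries unchanged, gives a triple of sum $u_j+v$ and value at least $M_j-5\Delta_j$.

Do this in the triple with the least $\Delta_j$, and maximize the others. Every total in $Q$ is reached in this way, so $\beta_i\ge\sum_jM_j-5\min_j\Delta_j$. The random $y$ therefore has $\phi_i(y)\le\beta_i$ as soon as five triples have $g\le M_j-\Delta_j$. This fails with probability at most $5\cdot0.9^{s/5}<2^{-\lambda}$. A union bound over $i$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
An \emph{additive list} is defined like an integer list, with tests $\sum_b\phi_{i,b}(z_b)>\theta_i$ for arbitrary integer functions $|\phi_{i,b}|\le2^\lambda$. Put $B=6ks(\lambda+1)=O(\lambda^4)$. A \emph{family of stage $j$}, for $0\le j\le\lambda$, consists of $B-6ksj$ sets $A_b\subseteq\{0,\dots,N-1\}$. They must be $2^{-j(\lambda+2)}$-thick for a common Bohr set with at most $C_1j\lambda^5$ frequencies and radius at least $2^{-2-C_1j\lambda^4}$. Here $C_1$ is a large constant, independent of $C$. We prove the following by downward induction on $j$.

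\begin{quote}
For every family of stage $j$, there is $c\in\sum_bA_b$ such that no additive list of length $2^{\lambda-j}$ decides whether $\sum_bz_b>c$ on $\prod_bA_b$.
\end{quote}

For $j=\lambda$ and $C$ large, Lemma~\ref{bog} and Claim~\ref{bohr}(iii) show that the sumset has at least two elements. Take the least as $c$; a list of length $1$ is constant.

Let $j<\lambda$. Set aside $3s$ groups of $2k$ sets. By Lemma~\ref{bog}, their sumsets contain translates $c_\tau+U$ of a common refinement $U$. For each group $\tau$ and each $y_\tau\in U$, fix one assignment of the group with sum $c_\tau+y_\tau$. Let $Q$ be as in Lemma~\ref{adjust} with $W=2k2^\lambda$, and choose a regular $X=Q_t$ with $t\in[\frac1{2B},\frac1B]$. Intersect each remaining $A_b$ with a translate $a_b+X$ in which it has density at least $2^{-j(\lambda+2)}$. Put $c=\sum_\tau c_\tau+\sum_ba_b$. This lies in the sumset, because the remaining variables deviate from $\sum_ba_b$ by an element of $Q$, which one group can cancel.

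Suppose that a list of length $2^{\lambda-j}$ decides the comparison with $c$. For the tests $i$ in its first half, apply Lemma~\ref{adjust} to the contributions of the groups, obtaining $\beta_i$. Let $q_{i,b}$ be the largest integer such that $\phi_{i,b}\ge q_{i,b}$ on at least a $2^{-\lambda-1}$ fraction of $A_b$. As in the rectangle argument of \cite{TV,CMMS}, there are two cases.
\begin{enumerate}
\item[(a)] Some $i$ has $\beta_i+\sum_bq_{i,b}>\theta_i$. Let $A_b'$ be the part of $A_b$ where $\phi_{i,b}\ge q_{i,b}$.
\item[(b)] No $i$ does. Let $A_b'$ be the part of $A_b$ where $\phi_{i,b}\le q_{i,b}$ for all $i$. It is at least half of $A_b$.
\end{enumerate}
By Claim~\ref{bohr}(ii), the sets $A_b'$ are $2^{-(j+1)(\lambda+2)}$-thick for $X_\sigma$. We have added $O(sk^2)=O(\lambda^5)$ frequencies and multiplied the radius by at least $\sigma^{O(k)}=2^{-O(\lambda^4)}$. So these sets form a family of stage $j+1$. Let $c'$ be the value that the induction hypothesis gives for it.

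Then $u=\sum_ba_b-c'$ lies in $Q$. Fix the groups by part (a) or (b) of Lemma~\ref{adjust}, according to the case. Their total is $c-c'$, so the list now decides $\sum_bz_b>c'$ on $\prod_bA_b'$. In case (a), test $i$ always passes and the second half of the list can be deleted. In case (b), no test of the first half ever passes and that half can be deleted. Both contradict the choice of $c'$, which completes the induction.

Finally, take $\lambda=\Theta(d^{1/15})$ with $(2B+1)n\le d$, and let
\[
f(x)=\sign\sum_{b=1}^{2B+1}\sum_{l=0}^{n-1}2^lx_{b,l}.
\]
Fix the unused coordinates, and read block $b$ as an integer $0\le z_b<N$. The displayed sum is odd, and it is positive exactly when $\sum_bz_b>B(N-1)+(N-2)/2$. The first $B$ blocks form a family of stage $0$. The other $B+1$ can be fixed so that $f$ becomes the comparison with the value $c$ of this family. If $m/\rho\le2^{\lambda/2}$, Claim~\ref{round} gives an additive list of length at most $2^\lambda$ for that comparison, a contradiction.
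\end{proof}

\section{Conclusion}\label{s6}

A list of halfspaces can raise an exponentially small margin to an inverse quasi-polynomial one at any constant excess error. In the worst case it needs quasi-polynomial length to do so, and removing the excess error altogether has exponential cost. Three gaps remain. The exponents in Theorems~\ref{upper} and~\ref{lower} differ by a factor $\log\log d$. Theorem~\ref{lower} uses features with polynomially many values, and we have not proved it for Boolean features. The exponent $1/15$ in Theorem~\ref{exact} has not been optimized.

\end{document}
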